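# How Accurate Must Pseudo-rewards Be? Minimax Regret for Contextual Bandits with Linear Payoff Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much pseudo-rewards can help in the contextual bandit problem with $K$ actions, $d$-dimensional linear payoff functions, and $T$ contexts fixed in advance. After each selection, the learner sees the reward of the selected action and, for every other action, a pseudo-reward with bias at most $\epsilon$. For $d,K\ge2$ and $T\ge d^2K$, we prove that the minimax expected regret is, up to logarithmic factors,

$$\sqrt{dT}+\min\left\{\epsilon T\sqrt d,\ \ \epsilon^{1/2}(dK)^{1/4}T^{3/4},\ \ \sqrt{dKT}\right\}.$$

The lower bound holds even if every pseudo-reward is surely between the hidden reward and the hidden reward plus $\epsilon$. The matching algorithm learns to revise its past pseudo-rewards. It takes exponential time, but need not know $\epsilon$ when the pseudo-rewards are over-estimates. Without a promise on the sign of the bias, we show that such adaptation is impossible when $K$ is much larger than $d\cdot\operatorname{polylog}(T)$ and $T\ge dK^2$.

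**Keywords:** contextual bandit, pseudo-reward, minimax lower bound

## 1. Introduction

A contextual bandit learner observes the outcome of only one action per iteration. With one unknown $d$-dimensional weight vector for each of $K$ actions, this restriction raises the regret from the full-information order $\sqrt{dT}$ to the order $\sqrt{dKT}$. Chou et al. (2014) proposed to narrow the gap by filling in the missing outcomes with *pseudo-rewards*. Their motivating experiment shows that slightly perturbed copies of the hidden rewards are better than bandit feedback, and they argue that pseudo-rewards should be over-estimates.

Their regret bound, however, remains $\tilde{\mathcal O}(\sqrt{dKT})$. This is unavoidable for their algorithm, whose pseudo-rewards are computed from its own history and carry no new information. We therefore study the more generous setting of their motivating experiment, where an outside source supplies the pseudo-rewards, and we allow the perturbation to be systematic. How far can the bound be improved with a source of bias $\epsilon$? And does the sign of the bias matter?

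Several works consider related feedback. Sridhar et al. (2026) give upper bounds for linear contextual bandits with surrogate rewards on additional actions. Gupta et al. (2021) use known upper bounds on the conditional rewards of non-selected arms, without contexts. Cheung and Lyu (2024) obtain tight bounds for multi-armed bandits with biased offline data, and show that a bound on the bias is needed to use such data safely. Wei et al. (2020) study loss predictions that arrive *before* the selection, which leads to different rates. We know of no earlier matching bounds for our question.

The theory of misspecified linear models supplies the closest techniques. It charges $\epsilon T\sqrt d$ (Lattimore et al., 2020; Zanette et al., 2020) or $\epsilon T\sqrt K$ (Foster and Rakhlin, 2020) for a bias of size $\epsilon$. Exponential weighting over all linear policies charges only $\epsilon T$, but pays $\sqrt{dKT}$ for estimation. In the other direction, hiding gaps of size $\epsilon$ gives a lower bound of order $\sqrt{dT}+\min\{\epsilon T,\sqrt{dKT}\}$.

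We show that both sides are loose by polynomial factors, and close the gap up to logarithms for $T\ge d^2K$. For example, let $K=d$ and $\epsilon=\sqrt{d/T}$. The upper bounds above are all at least $d\sqrt T$, and the lower bound is $d^{1/2}\sqrt T$. The true order is $d^{3/4}\sqrt T$. We also give a precise reason to prefer over-estimates: they let one learner attain the optimal order for all $\epsilon$ at once, whereas biases of unknown sign in general do not.

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 treats biases of unknown sign, and Section 6 concludes.

## 2. Preliminaries

Write $[N]=\{1,\dots,N\}$ and assume $d,K,T\ge2$. An *instance* fixes, before the interaction, contexts $\mathbf x_1,\dots,\mathbf x_T$ and weight vectors $\mathbf u_1,\dots,\mathbf u_K$ in the unit ball of $\mathbb R^d$. In iteration $t$, the learner sees $\mathbf x_t$ and selects $a_t\in[K]$, possibly at random. The rewards $r_{t,a}\in[0,1]$ are drawn from a joint distribution fixed in advance, independently of the past and of $a_t$. Their means are $\mu_{t,a}=\mathbf u_a^\top\mathbf x_t$. With $\mu_t^*=\max_a\mu_{t,a}$, *regret* always means

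$$\mathbb E\sum_{t=1}^T(\mu_t^*-\mu_{t,a_t}).$$

After selecting, the learner observes $y_{t,a_t}=r_{t,a_t}$ and, for each $a\ne a_t$, a pseudo-reward $y_{t,a}=p_{t,a}\in[0,1]$. Pseudo-rewards may depend on the past, on $a_t$, and on the current rewards. Let $\mathcal F_t$ contain everything up to and including the selection of $a_t$. Define the bias $b_{t,a}$ and the noise $\xi_{t,a}$ by

$$b_{t,a}=\mathbb E[y_{t,a}\mid\mathcal F_t]-\mu_{t,a},\qquad y_{t,a}=\mu_{t,a}+b_{t,a}+\xi_{t,a}.$$

For $\epsilon\in[0,1]$, an instance is *$\epsilon$-accurate* if $|b_{t,a}|\le\epsilon$ always. It is *over-estimating* if $b_{t,a}\ge0$ always. Our bounds involve

$$\Phi(\epsilon)=\sqrt{KT}\,\min\{\omega,\sqrt\omega,\sqrt d\},\qquad\text{where }\omega=\epsilon\sqrt{dT/K}. \tag{1}$$

This equals the minimum of three terms displayed in the abstract.

We use four known results.

**(F1) Bandit feedback.** Using only the rewards $r_{t,a_t}$, SupLinPRUCB loses $\mathcal O(\sqrt{dKT\ln^3(KT/\delta)})$ against the optimal actions with probability $1-\delta$ (Chou et al., 2014, Theorem 3, building on Auer, 2002, and Chu et al., 2011). With $\delta=1/T$, its regret over at most $T$ iterations is $\mathcal O(\sqrt{dKT\ln^3(KT)})$.

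**(F2) Uncertainty terms.** Let $\mathbf Q_t=\mathbf I_d+\sum_{s\le t}\mathbf x_s\mathbf x_s^\top$ and $c_t=\sqrt{\mathbf x_t^\top\mathbf Q_{t-1}^{-1}\mathbf x_t}$. Then $\sum_tc_t^2\le2d\ln(1+T)$ (Abbasi-Yadkori et al., 2011, Lemma 11). Hence $\sum_tc_t\le\sqrt{2dT\ln(1+T)}$.

**(F3) Hedge.** Run exponential weights on $N$ experts with rate $\sqrt{8\ln N/T}$ and arbitrary gains in $[0,1]$. On every prefix of at most $T$ iterations, its weighted-average gain trails the gain of each expert by at most $\sqrt{(T/2)\ln N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

**(F4) Maxima.** If $\mathbb Ee^{\lambda Z_i}\le e^{\lambda^2v/8}$ for all $\lambda>0$ and $i\in[N]$, then $\mathbb E\max_iZ_i\le\sqrt{(v/2)\ln N}$. By Hoeffding's lemma, each $\pm\xi_{t,a}$ satisfies the hypothesis with $v=1$ conditionally on $\mathcal F_t$.

## 3. A Lower Bound for Pseudo-reward Algorithms

A linear function can be large on one context and small on many nearly orthogonal ones, so that a small bias conceals all the small values. This idea is due to Du et al. (2020) and Lattimore et al. (2020), who use it to hide one good action among many. Our learner is harder to deceive, because it sees a value for every action and an unbiased value for the action that it selects.

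We therefore leave the large values visible and make them too numerous to learn. Split the coordinates into $m$ blocks and place about $K$ nearly orthogonal contexts in each. Every context poses a binary decision with gap $\Delta$. A decision affects the other contexts of its block by about $\Delta\sqrt{m/d}$, and a bias of this size erases the effect from the pseudo-rewards. Each iteration then informs at most two of the roughly $mK$ decisions, so they remain unresolved if $\Delta\lesssim\sqrt{mK/T}$. Balancing the two constraints gives $\Delta^4\approx\epsilon^2dK/T$.

**Choosing the reward distributions.** For $|\nu|\le1/12$, let $\mathcal D_\nu$ have density $1+12\nu(r-1/2)$ on $[0,1]$. Its mean is $1/2+\nu$ and its density is at least $1/2$. Bounding the relative entropy by the $\chi^2$-divergence gives

$$\mathrm{KL}(\mathcal D_\nu\|\mathcal D_{\nu'})\le24(\nu-\nu')^2. \tag{2}$$

The distribution function is $F_\nu(r)=r-6\nu r(1-r)$. For $\nu\le\nu'$ we have $0\le F_\nu-F_{\nu'}\le\frac32(\nu'-\nu)$, and the density bound yields

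$$0\le F_{\nu'}^{-1}(U)-F_\nu^{-1}(U)\le3(\nu'-\nu)\quad\text{for all }U\in[0,1]. \tag{3}$$

We generate $r_{t,a}$ and $p_{t,a}$ by applying their quantile functions to the same uniform variable, independently for each $(t,a)$.

**Choosing the contexts and weights.** Take positive integers $m,k,n,g$ with $mk\le d-1$, $ng\le K$, $g\ge2$ and $mn\le T$. Take $0\le\Delta\le1/(12\sqrt m)$, and unit vectors $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^k$ with $|\mathbf z_i^\top\mathbf z_{i'}|\le\kappa\le1/2$ for $i\ne i'$. Fix disjoint groups $G_1,\dots,G_n$ of $g$ actions each.

A *cell* is a pair $\ell=(j,i)\in[m]\times[n]$. Let $\mathbf z_\ell\in\mathbb R^{d-1}$ contain $\mathbf z_i$ in its $j$-th block of $k$ coordinates and zeros elsewhere. The context $(1,\mathbf z_\ell)/\sqrt2$ of each cell is shown $L=\lfloor T/(mn)\rfloor$ times, in a fixed order. Leftover iterations come last, repeat any of these contexts, and are ignored.

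Each cell $\ell=(j,i)$ has either one *winner* $\theta_\ell\in G_i$ or none. Set

$$\mathbf u_a=\sqrt2\,\Big(\tfrac12,\ \Delta\sum_{\ell:\theta_\ell=a}\mathbf z_\ell\Big),$$

and give $r_{t,a}$ the distribution $\mathcal D_{\mu_{t,a}-1/2}$. An action wins at most one cell per block, so $\|\mathbf u_a\|^2\le\frac12+2m\Delta^2\le1$. In cell $(j,i)$, the winner has mean $\frac12+\Delta$ and the other members of $G_i$ have mean $\frac12$. All remaining means are within $\kappa\Delta$ of $\frac12$. Missing the winner thus costs at least $\Delta/2$.

**Choosing the pseudo-rewards.** We use two schemes, whose errors follow from (3).

- *Partial mask.* In cell $(j,i)$, actions in $G_i$ have $p_{t,a}=r_{t,a}$, and all others have $p_{t,a}\sim\mathcal D_{\kappa\Delta}$. Then $0\le p_{t,a}-r_{t,a}\le6\kappa\Delta$.
- *Full mask*, used only with $n=1$ and $g=K$. Every pseudo-reward has distribution $\mathcal D_\Delta$. Then $0\le p_{t,a}-r_{t,a}\le3\Delta$.

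**Lemma 1** *Suppose that $\Delta\le\frac1{20}\sqrt{mn/T}$ under the partial mask, or $\Delta\le\frac1{20}\sqrt{mK/T}$ under the full mask. Then every learner has regret at least $\Delta T/16$ for some choice of winners.*

**Proof** Give every cell a winner, independently and uniformly from its group. Let $\theta^{-\ell}$ be the assignment $\theta$ with the winner of $\ell$ removed. Let $P_\theta$ be the law of the learner's transcript over the first $mnL$ iterations, and let $N_{j,a}$ count the selections of $a$ in the cells of block $j$.

Removing the winner $a$ of $\ell=(j,i)$ changes only the means of $a$ in block $j$, each by at most $\Delta$.

Under the partial mask, the law of $y_{t,a}$ changes only if iteration $t$ belongs to cell $\ell$, or if it belongs to block $j$ and $a_t=a$. The chain rule and (2) give

$$\mathrm{KL}(P_\theta\|P_{\theta^{-\ell}})\le24\Delta^2\left(L+\mathbb E_\theta N_{j,\theta_\ell}\right).$$

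The winners within a block are distinct, so $\sum_{\ell=(j,i)}N_{j,\theta_\ell}\le mnL$. The average divergence over the cells is therefore at most $48\Delta^2L\le1/8$.

Under the full mask, only selections of $a$ contribute, and

$$\mathrm{KL}(P_{\theta^{-\ell}}\|P_\theta)\le24\Delta^2\,\mathbb E_{\theta^{-\ell}}N_{j,\theta_\ell}.$$

Since $\theta^{-\ell}$ is independent of $\theta_\ell$, the average over $\theta_\ell$ is at most $24\Delta^2L/K\le1/8$.

In both cases, Pinsker's and Jensen's inequalities bound the total variation distance between $P_\theta$ and $P_{\theta^{-\ell}}$ by $1/4$, on average over $\theta$ and $\ell$. Consider the fraction of the iterations of cell $\ell$ in which $\theta_\ell$ is selected. Its expectation under $P_{\theta^{-\ell}}$ averages to at most $1/g\le1/2$. Its expectation under $P_\theta$ thus averages to at most $3/4$. The average regret is at least $\frac14\cdot\frac\Delta2\cdot mnL\ge\Delta T/16$. ■

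**Theorem 2** *Let $T\ge d^2K$ and $\epsilon\in[0,1]$. For every learner, even one that knows $\epsilon$ and all the contexts, there is an instance with $r_{t,a}\le p_{t,a}\le r_{t,a}+\epsilon$ on which the regret is*

$$\Omega\left(\sqrt{dT}+\Phi(\epsilon)/\sqrt{\ln K}\right).$$

**Proof** It suffices to obtain the two summands separately. Every choice below has $m\le d$ and $\Delta\le\frac1{20}\sqrt{mK/T}$. The assumption $T\ge d^2K$ then guarantees $\Delta\le1/(20\sqrt m)$ and $mn\le T$, as the construction requires.

For the first summand, use the partial mask with $m=d-1$, $k=n=1$, $g=2$, $\kappa=0$ and $\Delta=\frac1{20}\sqrt{m/T}$. The pseudo-rewards equal the rewards, and Lemma 1 gives $\Omega(\sqrt{dT})$.

For the second summand, put $d'=d/(64\ln K)$.

*Case $d'<1$.* Use the full mask with $m=d-1$, $k=1$ and $\Delta=\min\{\epsilon/3,\frac1{20}\sqrt{mK/T}\}$. The regret is $\Omega(\min\{\epsilon T,\sqrt{dKT}\})$. This minimum is at least $\Phi(\epsilon)/\sqrt d\ge\Phi(\epsilon)/(8\sqrt{\ln K})$.

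*Case $d'\ge1$.* Let $\omega'=\epsilon\sqrt{d'T/K}$ and choose

$$m=\max\{1,\lfloor\min\{\omega',d'\}\rfloor\},\quad k=\left\lfloor\frac{d-1}m\right\rfloor,\quad n=\left\lfloor\frac K2\right\rfloor,\quad g=2,\quad\kappa=\frac12\sqrt{\frac m{d'}}.$$

Then $\kappa\le1/2$ and $k\ge d/(4m)$, so $k\kappa^2\ge4\ln K$. Draw the $\mathbf z_i$ independently and uniformly from $\{\pm1/\sqrt k\}^k$. A given pair violates $|\mathbf z_i^\top\mathbf z_{i'}|\le\kappa$ with probability at most $2e^{-k\kappa^2/2}\le2/K^2$. There are fewer than $K^2/2$ pairs, so suitable vectors exist.

Use the partial mask with $\Delta=\min\{\frac\epsilon3\sqrt{d'/m},\frac1{20}\sqrt{mn/T}\}$, which ensures $6\kappa\Delta\le\epsilon$. Lemma 1 gives regret

$$\Omega\left(\sqrt{KT}\,\min\{\omega'/\sqrt m,\sqrt m\}\right).$$

If $\omega'<1$, the minimum equals $\omega'$. Otherwise $m\le\omega'$, and the minimum equals $\sqrt m\ge\sqrt{\min\{\omega',d'\}/2}$. The regret is therefore $\Omega(\sqrt{KT}\min\{\omega',\sqrt{\omega'},\sqrt{d'}\})$. Substituting $\omega'=\omega/(8\sqrt{\ln K})$ and $\sqrt{d'}=\sqrt d/(8\sqrt{\ln K})$ and comparing with (1) completes the proof. ■

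## 4. Linear Pseudo-reward Revision

We now show that Theorem 2 is tight up to logarithms. Collect the observations, biases and noises of action $a$ into vectors $\mathbf y_a,\mathbf b_a,\boldsymbol\xi_a\in\mathbb R^T$. Let $\mathbf h_t\in\mathbb R^T$ have $s$-th entry $\mathbf x_t^\top\mathbf Q_{t-1}^{-1}\mathbf x_s$ for $s<t$, and zero for $s\ge t$. Ridge regression on all past observations predicts $\mathbf h_t^\top\mathbf y_a$ for action $a$. The vector $\mathbf h_t$ is not random, and

$$\|\mathbf h_t\|^2=\mathbf x_t^\top\mathbf Q_{t-1}^{-1}(\mathbf Q_{t-1}-\mathbf I_d)\mathbf Q_{t-1}^{-1}\mathbf x_t\le c_t^2.$$

The bias enters the prediction as $\mathbf h_t^\top\mathbf b_a$. This is a single linear function of the known vectors $\mathbf h_t$, with $\|\mathbf b_a\|\le\epsilon\sqrt T$, so a few perceptron steps can approximately cancel it (Novikoff, 1962). The learner does not know when to take those steps. Following Ben-David et al. (2009), we create an expert for every possible schedule.

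**Revising the pseudo-rewards.** For $0\le m<d$, an expert $e\in\mathcal E_m$ consists of a step size $\gamma\in[T]$ and, for each action $a$, a list $\mathcal L_a$ of at most $m$ pairs $(s,\sigma)\in[T]\times\{\pm1\}$. Repetitions are allowed. In iteration $t$, the expert recommends

$$e_t=\operatorname*{argmax}_{a\in[K]}\ \mathbf h_t^\top(\mathbf y_a-\mathbf v_{t,a}),\qquad\mathbf v_{t,a}=\gamma\sum_{(s,\sigma)\in\mathcal L_a:\,s\le t}\sigma\,\mathbf h_s/c_s,$$

where $\mathbf h_s/c_s=\mathbf 0$ if $c_s=0$. This uses only information available before the selection.

The last class $\mathcal E_d$ ignores the observations. Fix a $1/T$-net of the unit ball with at most $(2T+1)^d$ points. The class contains every rule $e_t=\operatorname{argmax}_a\mathbf w_a^\top\mathbf x_t$ with all $\mathbf w_a$ in the net. For every $0\le m\le d$,

$$|\mathcal E_m|\le T(2T+1)^{mK}. \tag{4}$$

**Combining the experts.** Run Hedge within each $\mathcal E_m$ with gains $y_{t,e_t}$, and run one more copy of Hedge over the resulting $d+1$ mixtures. Let $q_{t,a}$ be the total weight on action $a$, and put $\bar y_t=\sum_aq_{t,a}y_{t,a}$. By (F3), for every $\tau\le T$ and $e\in\mathcal E_m$,

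$$\sum_{t\le\tau}(y_{t,e_t}-\bar y_t)\le H_m:=\sqrt{(T/2)\ln|\mathcal E_m|}+\sqrt{(T/2)\ln(d+1)}. \tag{5}$$

**Deciding when to stop trusting them.** With over-estimates, $\sum_t\bar y_t$ is nearly an upper bound on the optimal cumulative reward. Comparing it with the reward actually collected lets the learner monitor its own regret. This gives the Linear Pseudo-reward Revision (LinPRRev) algorithm.

**Algorithm 1** LinPRRev

1. Set $S_0:=0$.
2. For $t=1,\dots,T$:
   - Observe $\mathbf x_t$, compute $(q_{t,a})_{a\in[K]}$, and draw $a_t$ from this distribution.
   - Observe all $y_{t,a}$, update every copy of Hedge, and set $S_t:=S_{t-1}+\bar y_t-r_{t,a_t}$.
   - If $S_t>3\sqrt{dKT}$, leave the loop.
3. Run a fresh copy of the learner in (F1) on any remaining iterations.

The next lemma measures how the best expert improves with the number of revisions.

**Lemma 3** *Let $A_m=\mathbb E\min_{e\in\mathcal E_m}\sum_{t=1}^T(\mu_t^*-\mu_{t,e_t})$. Then $A_d\le2$. On an $\epsilon$-accurate instance, every $0\le m\le d$ satisfies*

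$$A_m\le2\left(2+\sqrt{\ln(2K)}+\epsilon\sqrt{\frac T{m+1}}\right)\sqrt{2dT\ln(1+T)}.$$

**Proof** A rule that maximizes estimated rewards loses at most twice its largest estimation error in each iteration. Rounding each $\mathbf u_a$ to the net gives $A_d\le2$, which also proves the second claim for $m=d$.

For $m<d$, take $\gamma=\max\{1,\lceil\epsilon\sqrt{T/(m+1)}\rceil\}\in[T]$. Then $\|\mathbf b_a\|^2\le(m+1)\gamma^2$. We build each list $\mathcal L_a$ in hindsight from the realized $\mathbf b_a$.

Start with $\mathbf v=\mathbf 0$ and go through $t=1,\dots,T$. While $|\mathbf h_t^\top(\mathbf b_a-\mathbf v)|>\gamma c_t$, let $\sigma$ be the sign of this inner product, append $(t,\sigma)$ to the list, and add $\sigma\gamma\mathbf h_t/c_t$ to $\mathbf v$. Each step decreases $\|\mathbf b_a-\mathbf v\|^2$ by

$$2\gamma\,|\mathbf h_t^\top(\mathbf b_a-\mathbf v)|/c_t-\gamma^2\|\mathbf h_t\|^2/c_t^2>\gamma^2.$$

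There are thus at most $m$ steps. The resulting expert lies in $\mathcal E_m$ and satisfies $|\mathbf h_t^\top(\mathbf b_a-\mathbf v_{t,a})|\le\gamma c_t$ for all $t$ and $a$.

Since $\sum_{s<t}\mathbf x_s\mu_{s,a}=(\mathbf Q_{t-1}-\mathbf I_d)\mathbf u_a$, its estimation error is

$$\mathbf h_t^\top(\mathbf y_a-\mathbf v_{t,a})-\mu_{t,a}=-\mathbf x_t^\top\mathbf Q_{t-1}^{-1}\mathbf u_a+\mathbf h_t^\top\boldsymbol\xi_a+\mathbf h_t^\top(\mathbf b_a-\mathbf v_{t,a}).$$

The first and third terms have absolute values at most $c_t$ and $\gamma c_t$. As $\mathbf h_t$ is not random, (F4) gives $\mathbb E\max_a|\mathbf h_t^\top\boldsymbol\xi_a|\le c_t\sqrt{\ln(2K)}$. Summing over $t$ with (F2), and using $\gamma\le1+\epsilon\sqrt{T/(m+1)}$, proves the claim. ■

**Theorem 4** *Consider an $\epsilon$-accurate instance that is over-estimating or has $\epsilon\le\sqrt{dK/T}$. Without knowing $\epsilon$, LinPRRev has regret*

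$$\mathcal O\left(\big(\sqrt{dT}+\Phi(\epsilon)\big)\ln^{3/2}(KT)\right).$$

**Proof** Let $\tau$ be the last iteration of the loop. The event $\{t\le\tau\}$ is determined before iteration $t$, so the regret within the loop is $R=\mathbb E\sum_{t\le\tau}(\mu_t^*-r_{t,a_t})$. Fix $m$, and let $e\in\mathcal E_m$ be the random minimizer in the definition of $A_m$. Decompose

$$\mu_t^*-r_{t,a_t}=(\mu_t^*-\mu_{t,e_t})-\xi_{t,e_t}+(y_{t,e_t}-\bar y_t)+(\bar y_t-r_{t,a_t})-b_{t,e_t}.$$

Sum over $t\le\tau$ and take expectations. The first term is nonnegative in every iteration and contributes at most $A_m$. For the second, bound the sum by its maximum over $\mathcal E_m$. The recommendation of each fixed expert is $\mathcal F_t$-measurable, so (F4) bounds the expected maximum by $H_m$. The third term contributes at most $H_m$ by (5). Hence

$$R\le A_m+2H_m+\mathbb ES_\tau-\mathbb E\sum_{t\le\tau}b_{t,e_t}. \tag{6}$$

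*Case $\epsilon>\sqrt{dK/T}$.* Here the instance is over-estimating and $\Phi(\epsilon)=\sqrt{dKT}$. Take $m=d$. As $b_{t,e_t}\ge0$ and $S_\tau\le3\sqrt{dKT}+1$, Lemma 3 with (4) and (6) gives $R=\mathcal O(\sqrt{dKT\ln T})$. The remaining iterations are covered by (F1).

*Case $\epsilon\le\sqrt{dK/T}$.* The increments of $S_t$ lie in $[-1,1]$. Given the history before $a_t$ is drawn, the increment has the same mean as $\sum_aq_{t,a}b_{t,a}$, which is at most $\epsilon$. The last two terms of (6) thus total at most $2\epsilon T$.

Since $\epsilon T\le\sqrt{dKT}$, an early exit requires the martingale part of $S_\tau$ to exceed $2\sqrt{dKT}$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-2dK}$. By (F1), Step 3 therefore contributes $\mathcal O(\sqrt{T\ln^3(KT)})$.

In this case $\omega\le d$, and we take $m=\lfloor\omega\rfloor$. Using $\epsilon T\sqrt d=\omega\sqrt{KT}$, Lemma 3 with (4) and (6) gives

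$$R=\mathcal O(\ln(KT))\cdot\left[\sqrt{dT}+\sqrt{KT}\left(\frac{\omega}{\sqrt{m+1}}+\sqrt m+\frac\omega{\sqrt d}\right)\right].$$

Each of the three terms in the inner parentheses is at most $\min\{\omega,\sqrt\omega\}$, which here equals $\Phi(\epsilon)/\sqrt{KT}$. ■

A learner that knows $\epsilon$ can run LinPRRev when $\epsilon\le\sqrt{dK/T}$ and ignore the pseudo-rewards otherwise. Together with Theorem 2, this gives our main result.

**Corollary 5** *Let $T\ge d^2K$. Up to logarithmic factors in $K$ and $T$, the minimax regret over $\epsilon$-accurate instances is $\sqrt{dT}+\Phi(\epsilon)$. The same holds over the over-estimating ones, where a single learner attains this order for all $\epsilon\in[0,1]$.*

For $K\ge d$, there are four regimes.

| Bias | Minimax regret, up to logarithms |
|---|---|
| $\epsilon\le1/\sqrt T$ | $\sqrt{dT}$ |
| $1/\sqrt T\le\epsilon\le\sqrt{K/(dT)}$ | $\epsilon T\sqrt d$ |
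| $\sqrt{K/(dT)}\le\epsilon\le\sqrt{dK/T}$ | $\epsilon^{1/2}(dK)^{1/4}T^{3/4}$ |
| $\epsilon\ge\sqrt{dK/T}$ | $\sqrt{dKT}$ |

For $K<d$, the second regime disappears, and the first meets the third at $\epsilon=\sqrt{d/(KT)}$. In either case, a source of fixed accuracy gives at most a logarithmic worst-case gain once $T$ exceeds both $d^2K$ and $dK/\epsilon^2$.

## 5. Pseudo-rewards of Unknown Sign

LinPRRev can monitor its regret because an over-estimate cannot make a good action look bad. Without that promise, the learner must select apparently inferior actions to check the source. This is costly even when the source is correct.

**Theorem 6** *Let $T\ge dK\max\{d,K\}$. For any learner, let $R_0$ be its worst-case regret over $0$-accurate instances, and $R_1$ its worst-case regret over all instances. Then*

$$R_0R_1=\Omega\left(KT\sqrt{d/\ln T}\right).$$

The proof is in Appendix A. It perturbs a rarely selected action, as in Lattimore (2015) and Cheung and Lyu (2024). That argument alone gives a product of order $KT$. The extra $\sqrt d$ comes from perturbing in a random direction, as in minimax detection (Ingster and Suslina, 2003), while allowing for a learner that chooses which contexts to test.

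In particular, a learner with $R_0=\tilde{\mathcal O}(\sqrt{dT})$ has $R_1=\tilde\Omega(K\sqrt T)$. Up to logarithms, this is $\sqrt{K/d}$ times the regret of ignoring the pseudo-rewards. By Theorem 4, over-estimates incur no such penalty.

## 6. Conclusion

We determined, up to logarithmic factors and for $T\ge d^2K$, how far pseudo-rewards of a given accuracy can improve on the $\sqrt{dKT}$ bound. The answer includes a $T^{3/4}$ regime, which is attained by revising past pseudo-rewards. Over-estimation makes the optimal order attainable without knowing the accuracy.

Two questions remain open. LinPRRev maintains exponentially many experts, and we do not give a polynomial-time learner for the $T^{3/4}$ regime. We also have no upper bound matching Theorem 6.

## Appendix A. Proof of Theorem 6

By Theorem 2, $R_1\ge R_0\ge C_0\sqrt{dT}$ for a universal constant $C_0>0$. If $T<1024$, then $K\le32$ and the claim follows. Assume $T\ge1024$, and set

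$$k=d-1,\qquad\Delta=\frac{C_1K}{R_0}\sqrt{\frac k{\ln T}},\qquad M=\frac{32R_0}{\Delta K},$$

where $C_1>0$ is a sufficiently small universal constant. Since $T\ge dK^2$, we have $\Delta\sqrt k\le C_1/C_0\le1/12$.

It suffices to prove $R_1\ge\Delta T/512$. If $M>T/32$, then $R_1\ge R_0>\Delta KT/1024\ge\Delta T/512$. We may therefore assume $M\le T/32$.

**The instances.** Let $\mathbf x_t=(1,\mathbf s_t/\sqrt k)/\sqrt2$, where the $\mathbf s_t\in\{\pm1\}^k$ are independent and uniform. They are drawn before the interaction, so all expectations below are averages over valid instances. Rewards follow the distributions $\mathcal D_\nu$ of Section 3, and observations are drawn independently across actions.

In the *null instance*, $\mathbf u_K=\sqrt2(\frac12+\frac\Delta4,\mathbf 0)$, every other weight vector is $\sqrt2(\frac12,\mathbf 0)$, and the pseudo-rewards equal the rewards. Let $N_a$ count the selections of $a$. Then $\sum_{a<K}\mathbb EN_a\le4R_0/\Delta$, so some $a<K$ has $\mathbb EN_a\le8R_0/(\Delta K)=M/4$. Fix this $a$. Under the null, $N_a\le M$ has probability at least $3/4$.

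For $\boldsymbol\theta\in\{\pm1\}^k$, the *alternative instance* changes $\mathbf u_a$ to $\sqrt2(\frac12,\Delta\boldsymbol\theta)$, which has norm at most one. The reward of $a$ then has distribution $\mathcal D_\nu$ with $\nu=\Delta\boldsymbol\theta^\top\mathbf s_t/\sqrt k$. Its pseudo-reward keeps the distribution $\mathcal D_0$.

**The instances are hard to distinguish.** Cut the transcript when $a$ is selected for the $(\lfloor M\rfloor+1)$-th time, before the feedback. The cut transcript determines whether $N_a\le M$. Let $P_0$ be its law under the null. Let $\bar P$ be its law under the alternative with uniform $\boldsymbol\theta$, and write $\bar{\mathbb E}$ for the corresponding expectation. Let $\hat{\boldsymbol\theta}_t$ be the posterior mean of $\boldsymbol\theta$ given the cut transcript through iteration $t$.

Flipping one coordinate $\theta_i$ changes the mean of at most $M$ observed rewards, each by $2\Delta/\sqrt k$. Let $f_\pm$ be the transcript densities given $\theta_i=\pm1$. The chain rule, (2), and convexity give $\mathrm{KL}(f_+\|f_-)\le96\Delta^2M/k$. Moreover,

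$$\bar{\mathbb E}\,\hat\theta_{T,i}^2=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\left(\sqrt{f_+}-\sqrt{f_-}\right)^2\le\mathrm{KL}(f_+\|f_-).$$

Summing over $i$ and applying Doob's inequality to the martingale $\hat{\boldsymbol\theta}_t$ yields

$$\bar{\mathbb E}\max_t\|\hat{\boldsymbol\theta}_t\|^2\le384\Delta^2M. \tag{7}$$

Let $I_t$ indicate that the cut transcript contains a true reward of $a$ in iteration $t$, so that $\sum_tI_t\le M$. Seeing $\mathbf s_t$ and $a_t$ does not change the posterior of $\boldsymbol\theta$. Since the density of $\mathcal D_\nu$ is affine in $\nu$, the conditional law of this reward under $\bar P$ is $\mathcal D_\nu$ with $\nu=\Delta\hat{\boldsymbol\theta}_{t-1}^\top\mathbf s_t/\sqrt k$. All other conditional laws agree under $\bar P$ and $P_0$. Thus

$$\mathrm{KL}(\bar P\|P_0)\le\bar{\mathbb E}\sum_{t=1}^TI_t\,\frac{24\Delta^2}k\,(\hat{\boldsymbol\theta}_{t-1}^\top\mathbf s_t)^2.$$

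The vector $\mathbf s_t$ is independent of $\hat{\boldsymbol\theta}_{t-1}$. By Hoeffding's inequality, $(\hat{\boldsymbol\theta}_{t-1}^\top\mathbf s_t)^2\le4\|\hat{\boldsymbol\theta}_{t-1}\|^2\ln T$ except with probability at most $2/T^2$. Every summand is always at most $24\Delta^2k\le1/6$. With (7), we obtain

$$\mathrm{KL}(\bar P\|P_0)\le96\cdot384\,\frac{(\Delta^2M)^2\ln T}k+\frac1{3T}.$$

As $\Delta^2M=32C_1\sqrt{k/\ln T}$, this is at most $1/8$ for small enough $C_1$. By Pinsker's inequality, $N_a\le M$ has probability at least $1/2$ under the random alternative.

**The resulting regret.** Let $Z_t=\boldsymbol\theta^\top\mathbf s_t/\sqrt k$. These variables are independent and symmetric, with $\mathbb EZ_t^2=1$ and $\mathbb EZ_t^4\le3$. The Paley–Zygmund inequality gives $\Pr(Z_t\ge1/2)\ge3/32$. By Chebyshev's inequality, at least $T/16$ iterations have $Z_t\ge1/2$, except with probability at most $256/T\le1/4$. In each such iteration, action $a$ beats every other action by at least $\Delta/4$.

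With probability at least $1/4$, this event and $N_a\le M\le T/32$ both hold. The learner then misses $a$ in at least $T/32$ of these iterations. Hence

$$R_1\ge\frac14\cdot\frac T{32}\cdot\frac\Delta4=\frac{\Delta T}{512}.\qquad■$$
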